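# The rate of a pseudo posterior as a function of its power

Claude

*Autonomous unpublished manuscript*

**Abstract:** For i.i.d. observations we determine all ways in which the polynomial rate of the Hellinger risk of a pseudo posterior can depend on the power of the likelihood. We assume a prior mass condition and, optionally, a polynomial entropy bound and a moment bound on the likelihood ratios, and we truncate rates at the prior mass rate. At powers between one and the order of the moment, covering numbers give a rate, and the remainder term of the information inequality bounds the risk from below. A construction of priors shows that the resulting inequalities between exponents are sharp, and that the only further restriction is topological.

*AMS 2020 subject classifications:* Primary 62G20; secondary 62F15.

*Keywords and phrases:* posterior contraction, pseudo posterior, information inequality, lower bound.

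## 1. Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with density $q$, and let $\Pi$ be a prior on a set $\mathcal P$ of probability densities. The *pseudo posterior* with power $\rho>0$ is given by

$$d\Pi_\rho(p\mid X_1,\ldots,X_n)\propto\prod_{i=1}^n p^\rho(X_i)\,d\Pi(p).\tag{1}$$

The true posterior has $\rho=1$. Throughout, the dominating measure $\mu$ is $\sigma$-finite, $p(x)$ is measurable in $(x,p)$, and the norming constant in (1) is almost surely positive and finite for all $n$ and $\rho$. Neither $q$ nor $\Pi$ depends on $n$. With $h^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu$, we study the risk

$$r_n(\rho)=\mathrm E\int h^2(p,q)\,d\Pi_\rho(p\mid X_1,\ldots,X_n).$$

For $\rho<1$ the prior mass near $q$ controls this risk [12, 14]; see [2, 6, 8] for later developments. For $\rho=1$ prior mass is not enough [1], but it suffices to add a bound on covering numbers [5]. Kruijer and van der Vaart [7] derived both positive results from the information inequality of Zhang [14]. For $\rho>1$ they used a bracketing integral, and suggested that covering numbers would not do. They also observed that smaller powers work in more situations, and cautioned that this does not compare the powers in a given situation. Recent work that allows $\rho>1$, such as [9, 10], assumes concentration or gives sufficient conditions for it. We know of no published description of the rates that one prior can have at different powers.

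In this note we give such a description. Write $Q$ for the law of $X_1$ and $KL(p,q)=Q\log(q/p)$. For $\kappa\in(0,1]$, $\gamma\in(0,\infty]$ and $\lambda\in[1,\infty]$, consider the conditions

$$\Pi\big(p:KL(p,q)<\varepsilon_n^2\big)\ge e^{-n\varepsilon_n^2}\quad\text{for some }\varepsilon_n^2=n^{-\kappa+o(1)},\tag{2}$$

$$\log N(\varepsilon,\mathcal P,h)=O(\varepsilon^{-\gamma})\quad\text{as }\varepsilon\downarrow0,\tag{3}$$

$$P\ll Q\ \text{ for all }p\in\mathcal P,\qquad B:=\sup_{p\in\mathcal P}\|p/q\|_{L_\lambda(Q)}<\infty.\tag{4}$$

Here $N(\varepsilon,\mathcal P,h)$ is the covering number, with centres in $\mathcal P$. By convention (3) is void if $\gamma=\infty$, and (4) is void if $\lambda=1$. The *rate profile* of the prior is the function

$$a(\rho)=\sup\{b\in[0,\kappa]: r_n(\rho)=O(n^{-b})\}.\tag{5}$$

Set $\theta(1)=1$ and

$$\theta(\rho)=\frac{(\lambda-\rho)_+}{\lambda-1}\quad(\rho>1),\qquad a_*(\rho)=\frac{2\theta(\rho)}{2\theta(\rho)+\gamma}\quad(\rho\ge1).$$

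On $(1,\infty)$ we read $\theta=0$ if $\lambda=1$, and $\theta=1$ if $\lambda=\infty$. We prove that (2)–(4) imply

$$a(\rho)\ge\kappa\wedge a_*(\rho),\qquad a(\rho)\ge\theta(\alpha)\,a(\alpha),\qquad 1\le\rho<\alpha.\tag{6}$$

The main result, Theorem 5.1, is that these inequalities are complete. A function $a:(0,\infty)\to[0,\kappa]$ is the profile of a prior satisfying (2)–(4) if and only if it equals $\kappa$ on $(0,1)$, satisfies (6), and every set $\{a>b\}$ is a countable union of closed sets.

This shows how far the results of [7] can be taken. Covering numbers do give a polynomial rate for $1<\rho<\lambda$. For $1<\lambda<\infty$ the best guaranteed exponent falls continuously to zero as $\rho\uparrow\lambda$. For uniformly bounded likelihood ratios, the information inequality gives the exact exponent (5) for *every* prior satisfying (2), at all but countably many powers. Under a moment of finite order $\lambda>1$ its remainder term can lose the factor $\theta$ in the exponent, and no more.

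Definition (5) ignores logarithmic factors and rates faster than the prior mass rate, and our examples are slow along subsequences of sample sizes. The priors are built for the purpose, and we do not claim that priors in common use behave like them.

## 2. Likelihood ratios

For a finite measure $M$ on densities write

$$L_n(p)=\prod_{i=1}^n\frac pq(X_i),\qquad Z_{n,\rho}(M)=\int L_n^\rho\,dM,\qquad F_n(\alpha)=\frac1n\,\mathrm E\log Z_{n,\alpha}(\Pi).$$

We call $F_n$ the *remainder*. The first lemma collects the results that we take from [7].

**Lemma 2.1.** *If (2) holds, then, with constants depending only on $\rho$ and $\alpha$,*

(i) *$r_n(\rho)\lesssim\varepsilon_n^2$ for $\rho<1$;*

(ii) *$r_n(\rho)\lesssim\varepsilon_n^2+F_n(\alpha)_+$ for $1\le\rho<\alpha$;*

(iii) *$r_n(1)\lesssim\varepsilon^2+n^{-1}\log N(\varepsilon/4,\mathcal P,h)$ for $\varepsilon\ge\varepsilon_n\vee n^{-1/2}$.*

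*Proof.* Let $R_\beta(p,q)=-\log Q(p/q)^\beta$. For $0<\beta<1$ and $\beta\le\rho<\alpha$, Theorem 3.1 of [7], applied to product densities, states that

$$\mathrm E\int R_\beta(p,q)\,d\Pi_\rho\le-\frac{\alpha-\beta}{\alpha-\rho}\,\frac1n\log\int e^{-n\rho KL(p,q)}d\Pi(p)+\frac{\rho-\beta}{\alpha-\rho}F_n(\alpha).$$

By (2) the integral on the right is at least $e^{-(\rho+1)n\varepsilon_n^2}$. Also $R_\beta\ge(\beta\wedge(1-\beta))h^2$, by Lemma 2.1 of [7]. Take $\beta=\rho$, $\alpha=1$ for (i), and $\beta=1/2$ for (ii). Part (iii) is Corollary 4.1 of [7], with the local covering numbers bounded by the global ones. □

Both bounds in the next section rest on the following lemma. Comparing divergences under a moment condition is familiar from [13], and averaging a density with $q$ from [3].

**Lemma 2.2.** *Assume (4) and let $1<\alpha<\lambda$. There is a constant $C=C(\alpha,\lambda,B)$ such that, for $p,p'\in\mathcal P\cup\{q\}$ and $w=(1+p'/q)/2$,*

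$$Q\big[(p/q)^\alpha w^{1-2\alpha}\big]\le1+C\,h(p,p')^{2\theta(\alpha)}.$$

*Proof.* For numbers $x,y\ge0$ put $w=(1+y^2)/2\ge y\vee\frac12$, $\Delta=x-y$, and

$$G(x)=x^{2\alpha}w^{1-2\alpha}-w-\alpha(x^2-y^2).$$

Then $G(y)\le y-w=-(y-1)^2/2$. Since $0\le1-y/w\le|y-1|$,

$$|G'(y)|=2\alpha\big|(y/w)^{2\alpha-1}-y\big|\le4\alpha^2|y-1|.$$

Between $x$ and $y$ we have $G''\le8\alpha^2(1+2|\Delta|)^{2\alpha-2}$. Taylor's theorem gives

$$G(x)\le-\tfrac12(y-1)^2+4\alpha^2|y-1||\Delta|+4\alpha^2(1+2|\Delta|)^{2\alpha-2}\Delta^2\le C_\alpha(\Delta^2+|\Delta|^{2\alpha}).$$

Substitute $x^2=p/q$ and $y^2=p'/q$, and integrate with respect to $Q$. We have $Qx^2=Qy^2=Qw=1$ and $Q\Delta^2=h^2(p,p')\le2$. Moreover $\|\Delta^2\|_{L_\lambda(Q)}\le2B$, so Hölder's inequality gives $Q|\Delta|^{2\alpha}\lesssim(Q\Delta^2)^{\theta(\alpha)}$. □

## 3. Bounds on the remainder

Lemma 2.1(ii) bounds the risk by the remainder. The following theorem goes the other way.

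**Theorem 3.1.** *Assume (2) and (4), and let $1<\alpha<\lambda$. With $C$ as in Lemma 2.2, for every $n$,*

$$F_n(\alpha)\le C\,r_n(\alpha)^{\theta(\alpha)}.$$

*Consequently $r_n(\rho)\lesssim\varepsilon_n^2+r_n(\alpha)^{\theta(\alpha)}$ for $1\le\rho<\alpha$.*

*Proof.* Let $D(p)=\log Q(p/q)^\alpha$. Jensen's inequality and Lemma 2.2 with $p'=q$ give $0\le D(p)\le Ch(p,q)^{2\theta(\alpha)}$. The variable $U=\int L_n^\alpha e^{-nD}d\Pi$ has mean one, and

$$U=Z_{n,\alpha}(\Pi)\int e^{-nD}d\Pi_\alpha\ge Z_{n,\alpha}(\Pi)\exp\Big(-n\int D\,d\Pi_\alpha\Big).$$

As $\mathrm E\log U\le0$, it follows that $F_n(\alpha)\le\mathrm E\int D\,d\Pi_\alpha$. The first assertion follows from the concavity of $x\mapsto x^{\theta(\alpha)}$, and the second from Lemma 2.1(ii). □

The variable $U$ is also used in [7, 14], for Renyi divergences of order less than one. Above one the divergence $R_\alpha$ changes sign, and the same argument bounds the risk from below. In particular, under (2) and (4), if the risk tends to zero at one power $\alpha\in(1,\lambda)$, then so does the risk of the true posterior. No entropy condition is needed for this.

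The next theorem bounds the remainder by covering numbers at a single scale.

**Theorem 3.2.** *Assume (2) and (4), and let $1<\alpha<\lambda$. For every $\delta>0$,*

$$F_n(\alpha)\le\frac{2\alpha-1}{n}\log N(\delta,\mathcal P,h)+C\delta^{2\theta(\alpha)}.$$

*If also (3) holds with $\gamma<\infty$, then $r_n(\rho)\lesssim\varepsilon_n^2+n^{-a_*(\alpha)}$ for $1\le\rho<\alpha$.*

*Proof.* We may assume that $N=N(\delta,\mathcal P,h)$ is finite. Partition $\mathcal P$ into measurable sets $\mathcal P_1,\ldots,\mathcal P_N$, with $\mathcal P_j$ within distance $\delta$ of some $p_j\in\mathcal P$. With $w_j=(1+p_j/q)/2$,

$$Z_{n,\alpha}(\Pi)\le\Big(\sum_{j}\prod_{i}w_j(X_i)\Big)^{2\alpha-1}\sum_{j}\int_{\mathcal P_j}\prod_{i}\big[(p/q)^\alpha w_j^{1-2\alpha}\big](X_i)\,d\Pi(p).$$

The first sum has mean $N$. By Lemma 2.2 the second has mean at most $\exp(nC\delta^{2\theta(\alpha)})$. Take logarithms and apply Jensen's inequality to each sum. For the last assertion choose $\delta=n^{-1/(2\theta(\alpha)+\gamma)}$ and use Lemma 2.1(ii). □

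## 4. Building blocks

In the constructions an observation is $x=(z,y_1,y_2,\ldots)$, the measure $\mu=Q$ makes the coordinates independent and uniform on $[0,1)$, and $q=1$. This space is isomorphic to the unit interval with Lebesgue measure. We write $X_i=(z_i,y_{i1},y_{i2},\ldots)$ and abbreviate $Z_{n,\rho}$ to $Z$.

Let $\mathcal S$ be the set of densities that are bounded by 4 and are step functions of $z$ with at most four pieces. Discretizing the values and the jump points shows that $\log N(\varepsilon,\mathcal S,h)=O(\log(1/\varepsilon))$.

The prior mass near $q$ is supplied by

$$\Pi_0=\sum_{j\ge1}e^{-j^3}\delta_{q_j},\qquad q_j=1+2^{-j}\sigma(z),\qquad\sigma=1_{[0,1/2)}-1_{[1/2,1)}.$$

This measure is carried by $\mathcal S$ and has total mass less than $1/2$.

**Lemma 4.1.** *Let $j_n=\lceil\log_2(2n)\rceil$ and $\rho\ge1$.*

(i) *Every prior $\Pi\ge\Pi_0$ satisfies (2) with $\varepsilon_n^2=j_n^3/n$.*

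(ii) *$Z(\Pi_0)\ge2^{-\rho}e^{-j_n^3}$.*

(iii) *$\mathrm P\big(Z(\Pi_0)\le e^{-2\log^2n}\big)\to1$, uniformly for bounded $\rho$.*

(iv) *The prior proportional to $\Pi_0$ has risk $O(n^{-1}\log^3n)$.*

*Proof.* Parts (i) and (ii) hold because $KL(q_{j_n},q)\le4^{-j_n}$ and $L_n(q_{j_n})\ge1/2$. Let $S_n=\sum_{i\le n}\sigma(z_i)$. Since $\log(1+x)\le x-x^2/3$ for $|x|\le1/2$,

$$\log L_n(q_j)\le2^{-j}S_n-\frac{n4^{-j}}3\le\frac{3S_n^2}{2n}-\frac{n4^{-j}}6.$$

Thus the normalized $\Pi_0$ has $F_n(\alpha)\le3\alpha/(2n)$, and (iv) follows from Lemma 2.1(ii).

With probability tending to one $S_n^2\le n\log n$, and then $Z(\Pi_0)\le n^{3\rho/2}\sum_j\exp(-j^3-n4^{-j}/6)$. Splitting at $j=\frac14\log_2n$ shows that the sum is $O(e^{-c\log^3n})$ for some $c>0$. This gives (iii). □

We now make the risk large at one sample size and on one interval of powers, while keeping it as small at the other powers as Theorem 3.1 allows. A *window* is a tuple $(s',s,t,t',b)$ such that

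$$1\le s'\le s\le t<t',\qquad t>1,\qquad s'<s\text{ unless }s=1,\qquad a_*(s)<b<1.$$

With $g(\rho)=1\wedge(b/\theta(\rho))$, where $b/0=\infty$, the *exponent* of the window is

$$f(\rho)=\begin{cases}1,&1\le\rho<s',\\ b,&s'\le\rho\le t',\\ g(\rho),&\rho>t'.\end{cases}$$

**Lemma 4.2.** *Given a window and $0<\eta<b\wedge(1/t')$, there are constants $n_0,C>0$ with the following property. For every sufficiently large integer $m$, and $T=\lceil m\log^2m\rceil$, there is a finitely supported measure $M$ on densities, of total mass at most $e^{-\log^2m}$, such that:*

(i) *Every $p$ in its support satisfies $p\le m^C$ and $\|p\|_{L_\lambda(Q)}\le16$, and vanishes for $z\ge1-1/m$.*

(ii) *If $\gamma<\infty$, the support is a finite union of sets $\mathcal B_j$, where $\mathcal B_j$ lies within Hellinger distance $\delta_j$ of an element of $\mathcal S$, $\log|\mathcal B_j|\le\delta_j^{-\gamma}$, and $\sum_j\delta_j\le\eta$.*

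(iii) *For $n_0\le n\le T$ and $1\le\rho\le1/\eta$,*

$$\mathrm E\,\frac{\int h^2(p,q)L_n^\rho(p)\,dM(p)}{Z(\Pi_0+M)}\le n^{-f(\rho)+\eta}.$$

(iv) *For $n=m$ and each $\rho\in[s,t]$, with probability at least $1/3$,*

$$\int_{h^2(p,q)\ge m^{-b-\eta}}L_n^\rho(p)\,dM(p)\ge\tfrac16Z(2\Pi_0+M).$$

The measure consists of blocks. Block 0 lies at squared distance about $m^{-b}$ from $q$, and captures mass from power $s$ onwards. At larger powers it is overtaken by further blocks, which overfit the data slightly more but lie closer to $q$. They do so by means of narrow spikes, whose height is limited by (4). The simplest version of block 0 is adapted from the counterexample in [1]. Each block uses independent coordinates for its members, as in the random energy model [4].

*Proof.* Constants and $o(1)$ terms may depend on the window and on $\eta,\gamma,\lambda$. They are uniform in $n\le T$ and $\rho\in[1,1/\eta]$, and $m$ is taken sufficiently large throughout.

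*Step 1: the measure.* Put $t_0=s$. If $\lambda=\infty$, let $K=0$. If $\lambda\le t'$, let $K=1$ and $t_1=t'$. If $t'<\lambda<\infty$, use the continuity of $g$ to choose $t'=t_1<\cdots<t_K=\lambda$ with $g(t_{j+1})-g(t_j)\le\eta/4$ for $1\le j<K$. Set

$$\pi_j=m^{-b}(\log m)^{2j},\qquad 0\le j\le K.$$

Call block 0 *flat* if $s=1$ or $\lambda=\infty$. In that case $\theta(t_0)=1$, and we put $\varphi_0=2\cdot1_{[0,1/2)}$ and $H_0=2$. All other blocks are *spiked*. For these $t_j>1$, and $\varphi_j$ is the probability density on $[0,1)$ that equals $H_j$ on $[0,3H_j^{-t_j})$ and is constant elsewhere, where

$$H_j=\begin{cases}\pi_j^{-1/(\lambda-t_j)},&t_j<\lambda,\\ m^{(1+2/\gamma)/(t_j-1)},&t_j\ge\lambda.\end{cases}$$

These heights lie between two positive powers of $m$. The function $\psi_j(\rho)=\log\int\varphi_j^\rho$ is convex and nondecreasing on $[1,\infty)$, with $\psi_j(1)=0$ and $\psi_j(\rho)\le\rho\log H_j$. For spiked blocks

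$$\log3+(\rho-t_j)\log H_j\le\psi_j(\rho)\le3H_j^{\rho-t_j}.\tag{7}$$

Block 0 also carries a tilt. Let $d=(1-1/s')\log2$ if it is flat and $d=1/(2s)$ otherwise, and define $\tau\in[0,\sqrt3/2]$ by $1-\tau^2=e^{-2d}$. Let $\omega(z)$ equal $1+\tau$ on $[0,\pi_0/2)$, $1-\tau$ on $[\pi_0/2,\pi_0)$, and 1 elsewhere. Put

$$\chi(z)=\frac{1\{z<1-1/m\}}{1-1/m},\qquad\bar p_0=\chi\omega,\qquad\bar p_j=\chi\quad(j\ge1).$$

Then $\bar p_j\in\mathcal S$. The block $\mathcal B_j$ consists of the $V_j=\lceil T^2H_j^{2T\pi_j/\eta}\rceil$ densities

$$p_{jv}(x)=\bar p_j(z)\big[\varphi_j(y_v)1\{z<\pi_j\}+1\{z\ge\pi_j\}\big],\qquad v=1,\ldots,V_j.$$

With $\Lambda_j$ the uniform distribution on $\mathcal B_j$, define

$$M=\frac{e^{-W}}2\Big(\Lambda_0+\frac1K\sum_{j=1}^K\Lambda_j\Big),\qquad W=\begin{cases}\log^2m,&s=1,\\ m^{1-b}/\log m,&s>1.\end{cases}$$

The sum is omitted if $K=0$.

*Step 2: moments, entropy and distances.* The densities in a flat block are bounded by 8. In a spiked block $Qp_{jv}^\lambda\le4^\lambda(1+3\pi_jH_j^{\lambda-t_j})\le4^{\lambda+1}$. The other assertions of (i) are clear.

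Put $\delta_j^2=2\pi_j\|\varphi_j-1\|_1$, so that $h^2(p_{jv},\bar p_j)\le\|p_{jv}-\bar p_j\|_1\le\delta_j^2$. For a flat block $\delta_0^2=2\pi_0$, and for a spiked block $\delta_j^2\le12\pi_jH_j^{1-t_j}$. Hence

$$\delta_j^2\le\begin{cases}m^{-b/\theta(t_j)+o(1)},&\theta(t_j)>0,\\ m^{-1-2/\gamma},&\theta(t_j)=0.\end{cases}\tag{8}$$

Let $\gamma<\infty$. We have $\log V_j=m^{1-b+o(1)}$. If $\theta(t_j)>0$, then $b>a_*(s)\ge a_*(t_j)$ gives $1-b<b\gamma/(2\theta(t_j))$. In both cases of (8), therefore, $\delta_j^\gamma\log V_j\to0$ and $\delta_j\to0$. This proves (ii).

Since $\|\chi-1\|_1=2/m$ and $\|\bar p_0-\chi\|_1\le2\pi_0$, we also obtain

$$h^2(p_{jv},q)\le7\pi_0\quad(j\ge0),\qquad h^2(p_{jv},q)\le m^{-g(t_j)+o(1)}\quad(j\ge1).\tag{9}$$

For the first bound we used $\delta_0^2\le4\pi_0$, and $g(t_j)>b$ for $j\ge1$. In the other direction,

$$h^2(p_{0v},q)\ge m^{-b-\eta}.\tag{10}$$

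Indeed, in the flat case $p_{0v}$ vanishes on a set of measure at least $\pi_0/2$. In the spiked case $\tau>0$, and Jensen's inequality gives $h^2(p_{0v},q)\ge h^2(\bar p_0,q)\ge\frac12\pi_0(\sqrt{1+\tau}-1)^2$.

*Step 3: norming constants.* Let $\nu_j=\#\{i\le n:z_i<\pi_j\}$, and put

$$\chi_n=\prod_{i\le n}\chi(z_i)^\rho,\qquad Y_0=\nu_0\psi_0(\rho)+\rho\sum_{i\le n}\log\omega(z_i),\qquad Y_j=\nu_j\psi_j(\rho)\quad(j\ge1).$$

Either $\chi_n=0$ or $1\le\chi_n\le e^{O(\log^2m)}$. Let $A$ be the event that, for all $j$,

$$\nu_j\le2T\pi_j,\qquad\tfrac12\chi_ne^{Y_j}\le Z(\Lambda_j)\le2\chi_ne^{Y_j},\tag{11}$$

and, if $s>1$, also $|Y_0-\mathrm EY_0|\le W/4$. We claim that $\mathrm P(A^c)\le1/T$.

Chernoff's bound gives $\mathrm P(\nu_j>2T\pi_j)\le e^{-T\pi_j/3}$. Given the $z_i$, the variable $Z(\Lambda_j)$ is $\prod_i\bar p_j(z_i)^\rho$ times the average of $V_j$ i.i.d. variables with values in $[0,H_j^{\rho\nu_j}]$ and mean $e^{\nu_j\psi_j(\rho)}\ge1$. If $\nu_j\le2T\pi_j$, Chebyshev's inequality shows that the second part of (11) fails with conditional probability at most $4H_j^{\rho\nu_j}/V_j\le4/T^2$.

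Finally, $Y_0$ is a sum of $n$ i.i.d. terms, each of size $O(\log m)$ and nonzero with probability at most $\pi_0$. For $s>1$ Bernstein's inequality gives $\mathrm P(|Y_0-\mathrm EY_0|>W/4)\le2\exp(-cm^{1-b}/\log^6m)$. The claim follows.

We record two more facts, valid for some constant $c>0$. By (7) and $t_j\ge t'>t$, on $A$,

$$\nu_j\psi_j(t)\le m^{1-b-c},\qquad j\ge1.\tag{12}$$

Next, $\mathrm EY_0=n\pi_0(\psi_0(\rho)-\rho d)$, and if $s>1$ then

$$\psi_0(\rho)-\rho d\le0\quad(\rho\le s'),\qquad\psi_0(\rho)-\rho d\ge c\quad(\rho\ge s).\tag{13}$$

In the flat case this difference is $(\rho/s'-1)\log2$. In the spiked case (7) gives $\psi_0(\rho)=o(1)$ for $\rho\le s'$, and $\psi_0(\rho)\ge1+\rho-s\ge\rho/s$ for $\rho\ge s$.

*Step 4: proof of (iii).* If $s'\le\rho\le t'$, or if $\rho>t'$ and $\lambda=\infty$, then $f(\rho)=b$. The bound follows from (9), since $7\pi_0\le T^{-b+\eta}$.

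Let $\rho<s'$, so that $s>1$. On $A$, (12) and (13) give $Y_j\le W/4$ for all $j$. Hence $Z(M)\le e^{-W/2}\le Z(\Pi_0)/T$, by Lemma 4.1(ii). As $h^2\le2$, the expectation in (iii) is at most $4/T\le n^{-1+\eta}$.

It remains to treat $\rho>t'$ and $\lambda<\infty$. Choose $n_0$, depending only on $K$ and $\eta$, such that for $n\ge n_0$

$$n^{\eta/2}\ge7,\qquad8(K+1)\exp(-n^{\eta/2}/8)\le1/n.$$

If $n\pi_0<n^{\eta/2}$, then $7\pi_0\le n^{-1+\eta}$, and (9) again suffices. Otherwise Chernoff's bounds show that $n\pi_j/2\le\nu_j\le2n\pi_j$ for all $j$, on an event $A'$ of probability at least $1-1/n$.

Let $l\ge1$ be the largest index with $t_l\le\rho$. On $A'$ we have $Y_l\ge n\pi_l/2$ by (7), while for $j<l$

$$Y_j\le\nu_j\,\rho\log(2H_j)=O(n\pi_j\log m)\le n\pi_l/4.$$

By (11), on $A\cap A'$ the blocks $j<l$ contribute a fraction at most $8K\exp(-n^{\eta/2}/4)\le1/n$ of $Z(M)$. For $j\ge l$ we have $g(t_j)\ge f(\rho)-\eta/4$, so (9) bounds the squared distances in these blocks by $T^{-f(\rho)+\eta/2}$. The expectation in (iii) is therefore at most $n^{-f(\rho)+\eta/2}+6/n\le n^{-f(\rho)+\eta}$.

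*Step 5: proof of (iv).* Let $n=m$ and $\rho\in[s,t]$. We have $\mathrm P(\chi_m\ge1)=(1-1/m)^m\to1/e$. The three events $A$, $\{\nu_0\ge m\pi_0/2\}$ and $\{Z(\Pi_0)\le e^{-2\log^2m}\}$ have probabilities tending to one. Thus all four occur with probability at least $1/3$. On their intersection

$$Y_0\ge Y_j\quad(j\ge1),\qquad Y_0-W\ge-\log^2m.\tag{14}$$

For $s>1$ this holds because (12) and (13) give $Y_0\ge W\ge Y_j$. For $s=1$ we have $\tau=0$ and $Y_0=\nu_0(\rho-1)\log2\ge(\rho-1)m^{1-b}/3$, whereas convexity and (12) give $Y_j\le(\rho-1)m^{1-b-c}/(t-1)$.

By (11) and (14), the contribution $U=\frac12e^{-W}Z(\Lambda_0)$ of block 0 satisfies $U\ge\frac14e^{-\log^2m}\ge2Z(\Pi_0)$, and the other blocks contribute at most $4U$. Together with (10) this proves (iv). □

## 5. Rate profiles

**Theorem 5.1.** *Let $\kappa\in(0,1]$, $\gamma\in(0,\infty]$ and $\lambda\in[1,\infty]$. A function $a:(0,\infty)\to[0,\kappa]$ is the rate profile (5) of some pair $(q,\Pi)$ satisfying (2)–(4) if and only if*

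(i) *$a(\rho)=\kappa$ for $\rho<1$, and $a(\rho)\ge\kappa\wedge a_*(\rho)$ for $\rho\ge1$;*

(ii) *$a(\rho)\ge\theta(\alpha)a(\alpha)$ for $1\le\rho<\alpha$;*

(iii) *$\{\rho:a(\rho)>b\}$ is a countable union of closed sets, for every $b$.*

*The prior can be chosen discrete, with $q$ uniform.*

*Proof. Necessity.* For $\rho<1$ use Lemma 2.1(i). The rest of (i) needs proof only if $\gamma<\infty$. For $\rho=1$ it follows from Lemma 2.1(iii). For $1<\rho<\lambda$ it follows from Theorem 3.2 on letting $\alpha\downarrow\rho$. At the remaining powers $a_*=0$. Condition (ii) follows from Theorem 3.1 if $\alpha<\lambda$, and is trivial otherwise.

Since $L_n^\rho\le1+L_n^k$ for $\rho\le k$, and $h^2\le2$, dominated convergence shows that $r_n$ is continuous. For $0\le b<\kappa$ the set $\{a>b\}$ is the union, over rational $b'\in(b,\kappa)$ and integers $C$, of the closed sets $\bigcap_n\{r_n\le Cn^{-b'}\}$. This gives (iii).

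*Sufficiency.* It is enough to treat $\kappa=1$. For $\kappa<1$, redefine $a$ to be 1 on the initial interval $(0,1)\cup\{\rho\ge1:a_*(\rho)>\kappa\}$, where it was equal to $\kappa$. The new function satisfies (i)–(iii) with $\kappa=1$. A prior that realizes it also satisfies (2) with the original $\kappa$, and has the original function as its profile.

So let $\kappa=1$. If $a\equiv1$, take $\Pi=\delta_q$. Otherwise we proceed in four steps.

*Step 1: the windows.* We construct windows $(s_k',s_k,t_k,t_k',b_k)$, $k\ge1$, with exponents $f_k$, such that for every $\rho\ge1$:

(a) if $b\in(a(\rho),1)$ is rational, then $\rho\in[s_k,t_k]$ and $b_k=b$ for infinitely many $k$;

(b) $\liminf_kf_k(\rho)\ge a(\rho)$.

This step is in the spirit of the classical construction of continuous functions with a prescribed set of convergence [11].

By (iii) there are closed sets $E_i\subset[1,\infty)$ and rationals $c_i$ such that $\{\rho\ge1:a(\rho)>c\}=\bigcup_{i:c_i=c}E_i$ for every rational $c$. Enumerate the pairs of rationals $0<u_l<u_l'<1$, and put $G_l=\{a\le u_l\}$. For $j\ge l$ let

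$$O_{lj}=[1,\infty)\setminus\bigcup\{E_i:i\le j,\ c_i\ge u_l'\},$$

with the point 1 also removed if $1\notin G_l$. This set is open in $[1,\infty)$ and contains $G_l$.

Divide each component of $O_{lj}$ into consecutive nondegenerate compact intervals that accumulate only at its open ends. Each such interval $I$ that meets $G_l$ yields a tuple: $s=\inf(I\cap G_l)$, $t=\max I$, $b=u_l'$, and $[s',t']$ is the union of $I$ and its neighbours.

The tuple is a window, because $a_*(s)\le u_l<b$. For $s>1$ this follows from (i) and the continuity of $a_*$ on $(1,\infty)$. For $s=1$ it follows from (i) and $1\in G_l$. List these windows over all $j\ge l$, keeping repetitions. Choosing $l$ with $a(\rho)\le u_l<u_l'=b$ gives (a), and shows that the list is infinite.

For (b), fix a rational $c<a(\rho)$, and $i$ with $c_i=c$ and $\rho\in E_i$. If $\rho<s_k'$, then $f_k(\rho)=1$. If $\rho>t_k'$, pick $\rho'\in[s_k,t_k]$ with $a(\rho')<b_k$. By (ii), $b_k\ge\theta(\rho)a(\rho)$, and hence $f_k(\rho)\ge a(\rho)$.

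Finally, if $\rho\in[s_k',t_k']$ and $b_k\le c$, then the window comes from a pair with $l\le j<i$. There are finitely many such pairs, and each yields at most four windows containing $\rho$. Thus $f_k(\rho)>c$ for all large $k$, which proves (b).

*Step 2: the prior.* Choose positive $\eta_k<2^{-k}\wedge b_k\wedge(1/t_k')$, and let $n_{0,k}$ and $C_k$ be the constants of Lemma 4.2 for the $k$th window. Put $T_0=1$. Recursively choose $m_k>T_{k-1}$ so large that the lemma provides a measure $M_k$, that $T_k=\lceil m_k\log^2m_k\rceil\ge m_k\vee n_{0,k+1}$, and that

$$e^{-n/m_k}\le\frac{2^{-k}}n\quad(n\ge T_k),\qquad e^{-\log^2m_k}\,m_k^{kC_kT_{k-1}}\le2^{-k}e^{-T_{k-1}}.\tag{15}$$

Let $\Pi$ be proportional to $\Pi_0+\sum_kM_k$, and let $\mathcal P$ be its set of atoms. The sum has mass less than one, so $\Pi\ge\Pi_0$, and (2) holds by Lemma 4.1(i). Condition (4) holds by Lemma 4.2(i).

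If $\gamma<\infty$, the radii of all blocks sum to at most one. The blocks of radius at most $\varepsilon$ lie within distance $\varepsilon$ of $\mathcal S$. There are at most $1/\varepsilon$ other blocks, each with at most $\exp(\varepsilon^{-\gamma})$ elements. Hence

$$N(4\varepsilon,\mathcal P,h)\le N(\varepsilon,\mathcal S,h)+\varepsilon^{-1}\exp(\varepsilon^{-\gamma}),$$

which gives (3).

One observation with $z_i\ge1-1/m_j$ makes $Z(M_j)$ zero. By Lemma 4.2(i) and (15), therefore,

$$\mathrm P\Big(\sum_{j<k}Z(M_j)>0\Big)\le\frac1n\quad(n>T_{k-1}),\qquad\sum_{j>k}Z(M_j)\le e^{-n}\quad(n\le T_k,\ \rho\le k).\tag{16}$$

The second inequality also shows that all norming constants are finite. They are positive because $Z(\Pi_0)>0$.

*Step 3: the upper bound on the risk.* Powers below one are covered by Lemma 2.1(i). Fix $\rho\ge1$, and let $T_{k-1}<n\le T_k$ with $k$ large. Split the risk into the contributions of $\Pi_0$, of $M_k$, and of the other $M_j$. Lemmas 4.1(ii), 4.1(iv) and 4.2(iii), with (16), give

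$$r_n(\rho)\le O(n^{-1}\log^3n)+n^{-f_k(\rho)+\eta_k}.$$

By (b), the profile of $\Pi$ at $\rho$ is at least $a(\rho)$.

*Step 4: the lower bound on the risk.* Suppose $a(\rho)<1$ and let $b\in(a(\rho),1)$ be rational. Take $n=m_k$, with $k$ running through the indices in (a). By (16) and Lemma 4.1(ii), for large $k$,

$$Z\Big(\Pi_0+\sum_jM_j\Big)\le Z(2\Pi_0+M_k)$$

with probability at least $1-1/n$. Lemma 4.2(iv) then gives

$$\mathrm P\Big(\Pi_\rho\big(p:h^2(p,q)\ge n^{-b-\eta_k}\mid X_1,\ldots,X_n\big)\ge\tfrac16\Big)\ge\tfrac14.\tag{17}$$

Thus $r_n(\rho)\ge n^{-b-\eta_k}/24$ along this subsequence, and the profile at $\rho$ is at most $b$. Let $b\downarrow a(\rho)$. □

By (17) the slow rates do not come from rare samples. They also limit the rate of contraction in probability.

The first corollary shows that the exponent obtained from covering numbers cannot be improved at any power.

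**Corollary 5.1.** *For all $\kappa,\gamma,\lambda$ there is a single pair $(q,\Pi)$ satisfying (2)–(4) with $a(\rho)=\kappa\wedge a_*(\rho)$ for every $\rho\ge1$. In particular, if $\gamma<\infty$ and $1<\lambda<\infty$, the best exponent guaranteed by (2)–(4) at $\rho\ge1$ is*

$$\kappa\wedge\frac{2(\lambda-\rho)_+}{2(\lambda-\rho)_++\gamma(\lambda-1)}.$$

*Proof.* Extended by $\kappa$ on $(0,1)$, the function is nonincreasing. It therefore satisfies (ii) and (iii) of Theorem 5.1, as well as (i). □

The second corollary measures the accuracy of the information inequality for a given prior. For $\alpha>1$ define $a_F(\alpha)$ by (5) with $F_n(\alpha)_+$ in place of the risk, and $\sup\emptyset=0$. The exponent that Lemma 2.1(ii) delivers at $\rho\ge1$ is $\sup_{\alpha>\rho}a_F(\alpha)$.

**Corollary 5.2.** *Under (2) and (4), for every $\alpha>1$,*

$$\theta(\alpha)a(\alpha)\le a_F(\alpha)\le\inf_{\rho<\alpha}a(\rho).\tag{18}$$

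(i) *If $\lambda=\infty$, then $a$ is nonincreasing, and $\sup_{\alpha>\rho}a_F(\alpha)=a(\rho)$ for all but countably many $\rho\ge1$.*

(ii) *If $\lambda<\infty$ and $a_*(1)<b<\kappa$, some pair satisfying (2)–(4) has $a(\rho)=\kappa\wedge(b/\theta(\rho))$ for all $\rho\ge1$, and $a_F(\alpha)\le b$ for all $\alpha>1$. For this pair the first inequality in (18) is an equality whenever $\theta(\alpha)\ge b/\kappa$.*

*Proof.* Theorem 3.1 and Lemma 2.1 give (18). For $\lambda=\infty$ it follows that $a$ is nonincreasing, and that $\sup_{\alpha>\rho}a_F(\alpha)$ lies between $a(\rho+)$ and $a(\rho)$. This proves (i).

The function in (ii), extended by $\kappa$ on $(0,1)$, satisfies the conditions of Theorem 5.1. Indeed, it is monotone on $[1,\infty)$ and $a(\rho)\ge b\ge\theta(\alpha)a(\alpha)$. By (18), $a_F(\alpha)\le a(1)=b$. □

In example (ii) the true posterior has a strictly smaller exponent than every other pseudo posterior. Beyond a finite $\lambda$ only the topological condition remains. For instance, one prior can have exponent $\kappa$ at every rational $\rho>\lambda$ and exponent zero at every irrational $\rho>\lambda$. By Baire's theorem the opposite assignment is impossible.
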